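# Secret Key Generation from Quantized Gaussian Markov Trees: The High-Rate Capacity When the Weakest Edge Is Unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider terminals that observe a Gaussian Markov tree source and must each quantize their $N$ samples at a prescribed rate before agreeing on a secret key in public. Vatedka and Kashyap gave a polynomial-time lattice scheme for this problem, which can stay far below capacity even as the quantization rates tend to infinity. We give a scheme of complexity $O(N\log N)$. For every nondegenerate tree source and all positive quantization rates, its key rate is strictly higher than theirs and within $0.8$ bits of capacity. Our main result is a matching converse: if the tree has a unique weakest edge and all rates exceed an explicit finite threshold, then the scheme attains the capacity exactly. For trees with any number of weakest edges, we find the leading term of the loss due to quantization at high rates.

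## I. Introduction

We consider secret key (SK) generation by $m$ terminals holding correlated Gaussian sources. Terminal $v$ observes $N$ independent and identically distributed (iid) samples, but may keep only a description of rate $R_v$. The terminals then talk over a public channel of unlimited capacity and compute a common key, which must be almost independent of the discussion. We ask for the largest key rate when the sources form a Markov chain on a tree.

Csiszár and Narayan [2] found the SK capacity of discrete sources and showed that, on a Markov tree, it is the least mutual information across an edge. Nitinawarat and Narayan [3] treated unquantized Gaussian sources. They also solved the two-terminal problem in which only one terminal has a rate constraint.

Vatedka and Kashyap [1] imposed a constraint at every terminal of a tree. Their scheme has complexity $O(N^{\alpha+1})$, where $\alpha\ge1$ is a ratio of quantization rates. They proved optimality for certain trees in the limit of infinite rates, and gave trees on which the scheme is suboptimal even in that limit. Chan [4] later studied compression of general sources under a joint entropy constraint, obtaining a multiletter formula, single-letter bounds, and a solution for pairwise independent networks. Constraints on the public communication were studied in [5], [6], and $O(N\log N)$ schemes for discrete trees with uniform marginals in [7].

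With two constrained terminals, the problem amounts to maximizing the mutual information between two separate encodings. This is the biclustering problem of Pichler, Piantanida and Matz [8], who also used binning in their inner bound for several sources. Dikshtein, Ordentlich and Shamai [9] showed that Gaussian test channels do not always solve its single-letter version. Some restriction on the parameters is therefore to be expected in a Gaussian optimality theorem.

This paper makes three contributions.

1. For all trees and rates, we improve both the key rate and the complexity of [1].
2. We determine the capacity at all sufficiently large finite rates for every tree with a unique weakest edge. This condition holds for almost every choice of correlations.
3. For all trees, we determine the leading term of the quantization loss.

In the optimal scheme, a terminal with a strongly correlated neighbour quantizes more finely than its rate appears to allow, and keeps only a bin index.

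The converse borrows the rate vector of [2], the noise-quantization rates of Tavildar, Viswanath and Wagner [10], and a form of Oohama's inequality [11]. The main additional step is an exchange argument showing that the resulting outer bound is met by a single Gaussian test channel, which satisfies all the key agreement constraints at once. We do not determine the exact capacity at low rates, or when several edges are weakest.

## II. Notation and Definitions

Logarithms are natural. For a real vector $r$ and a set $B$, we write $r(B)=\sum_{v\in B}r_v$. For random variables, $X_B=(X_v:v\in B)$.

Let $T=(V,E)$ be a tree with $m\ge2$ vertices. The sources $X_v$ are jointly Gaussian with zero mean, unit variance and covariance matrix $\Phi$. Given any $X_v$, the sources in different components of $T-v$ are independent. We assume throughout that the source is nondegenerate: the correlation on each edge $e$ satisfies $0<|\rho_e|<1$. Put
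$$\gamma_e=\frac{\rho_e^2}{1-\rho_e^2},\qquad I_e=\tfrac12\log(1+\gamma_e),\qquad C_\infty=\min_e I_e,\qquad \bar I=\sum_e I_e .$$
An edge is *weakest* if $I_e=C_\infty$. For $a,b\ge0$, define
$$\begin{aligned}G_e(a,b)&=-\tfrac12\log\big(1-\rho_e^2(1-e^{-2a})(1-e^{-2b})\big)\\&=I_e-\tfrac12\log\big(1+\gamma_e(e^{-2a}+e^{-2b}-e^{-2a-2b})\big).\end{aligned}\tag{1}$$
Both partial derivatives of $G_e$ lie in $[0,1]$.

The *test channel* with precisions $p\in(0,\infty)^V$ produces $U_v$ by adding independent Gaussian noise of variance $1/p_v$ to $X_v$. The function
$$h_p(B)=I(U_B;X_B)=\tfrac12\log\det\big(I+\operatorname{diag}(p_B)\Phi_B\big)$$
is nondecreasing and submodular. On an edge, $I(U_u;U_v)=G_{uv}(h_p(u),h_p(v))$.

For a random vector $\xi_V$, let $\Delta(\xi_B)=\sum_{v\in B}I(\xi_v;\xi_{\{w\in B:w<v\}})$ be the total correlation, which does not depend on the ordering. Let $\mathcal G(\xi,C)$ be the polytope of all $g\in\mathbb R^V$ such that
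$$g(B)\ge\Delta(\xi_B)-(|B|-1)C\quad\text{for all nonempty }B\subseteq V,$$
with equality for $B=V$. Taking singletons shows that $g\ge0$.

## III. Secret Key Generation from Quantized Gaussian Sources

### A. The Problem

Fix rates $R_v>0$, and let $R_{\min}=\min_vR_v$. Terminal $v$ observes a vector $\mathbf X_v$ of $N$ iid samples. As in [1], it retains only $Q_v=Q_v(\mathbf X_v)$, where the quantizer is any map taking at most $e^{NR_v}$ values. The terminals then exchange public messages $F$.

A function $K\in\mathcal K$ of the terminals' retained data is an *$\epsilon$-SK* if every terminal can compute it from its own data and $F$ with error probability below $\epsilon$, and
$$\log|\mathcal K|-H(K\mid F)<\epsilon .$$
A rate $C$ is achievable if, for every $\epsilon>0$ and all large $N$, there is an $\epsilon$-SK with $\log|\mathcal K|\ge N(C-\epsilon)$. The capacity $C_{\rm key}$ is the largest achievable rate.

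Our scheme is noninteractive, like that of [1]. Our converses also allow interaction and finite-valued private randomness.

### B. Main Results

Call a pair $(r,C)\in\mathbb R^V\times\mathbb R$ *admissible* for a set function $h$ if
$$r(B)+C\le h(B)\ \ (\emptyset\ne B\subseteq V),\qquad r(V)+C=h(V),\qquad r_v+C\le R_v\ \ (v\in V).\tag{2}$$
Here $r_v$ plays the role of the public communication rate of terminal $v$. Define
$$R_{\rm key}=\sup\{C:\ (r,C)\text{ is admissible for }h_p\text{ for some }r,p\},\qquad R_0=\min_{uv\in E}G_{uv}(R_u,R_v).$$
Let $R_{\rm VK}$ denote the key rate in [1, Theorem 1].

**Theorem 1.** *For every tree and all positive quantization rates, each key rate below $R_{\rm key}$ is achieved by a lattice-based scheme using $O(N\log N)$ operations. The implied constant depends on the source, the quantization rates and the gap to $R_{\rm key}$. Moreover,*
$$R_{\rm VK}<R_0\le R_{\rm key}\le C_{\rm key}\le R_0+\tfrac12\log3 .$$

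Our main result is the following.

**Theorem 2.** *Suppose that $T$ has exactly one weakest edge $e^*$, with correlation $\rho$. Define $z_0$ by*
$$e^{2z_0}=\max\Big\{\frac{49^2}{\rho^4(1-\rho^2)^4},\ \ 2+\sum_e\gamma_e+\sum_{e\ne e^*}\frac{|\rho|}{|\rho_e|-|\rho|}\Big\}.$$
*If $R_{\min}\ge z_0+m\bar I$, then $C_{\rm key}=R_{\rm key}$.*

For a Markov chain, the capacity solves a scalar equation.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $T$ be a path and $e^*=u_1u_2$. Set $i_w(C)=R_w$ at the two ends of the path. At any other vertex $w$, set*
$$i_w(C)=R_w-C+G_{wc}(i_c(C),\infty),$$
*where $c$ is the next vertex from $w$ in the direction away from $e^*$. Then $C_{\rm key}$ is the unique solution in $[0,C_\infty]$ of $C=G_{e^*}(i_{u_1}(C),i_{u_2}(C))$.*

The last theorem needs no assumption on the weakest edges. Let
$$\Lambda(R)=\min_{g\in\mathcal G(X,C_\infty)}\ \max_{uv\text{ weakest}}\ \frac{\gamma_{uv}}2\big(e^{-2(R_u+g_u)}+e^{-2(R_v+g_v)}\big).$$

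**Theorem 3.** *For every tree, as $R_{\min}\to\infty$, both $C_{\rm key}$ and $R_{\rm key}$ are of the form*
$$C_\infty-\Lambda(R)\big(1+O(e^{-2R_{\min}})\big).$$
*The implied constant depends only on the source.*

## IV. Remarks on the Secret Key Rate

### A. Comparison with the Earlier Rate

We prove that $R_{\rm VK}<R_0$, reading all logarithms in [1] as natural. Their rate is the maximum, over choices of a root, of a difference $\mathcal R_{\rm ent}-\mathcal R_{\rm com}$. Both terms are sums over the set $V^*$ consisting of the root and the nonleaf vertices. For an edge $uv$, put
$$\psi_{vu}(x)=\tfrac12\log\big((e^{2R_v}-1)(1-\rho_{uv}^2)+1+\rho_{uv}^2x\big).$$
The root contributes its quantization rate to $\mathcal R_{\rm ent}$, and a vertex $v$ with parent $v'$ contributes $\psi_{vv'}(0)$. Each $v\in V^*$ contributes $\max_{u\sim v}\psi_{vu}\big(e^{2R_v}/(e^{2R_u}-1)\big)$ to $\mathcal R_{\rm com}$.

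Abbreviate $G_{uv}(R_u,R_v)$ to $G_{uv}$. Since $R_v-G_{uv}=\psi_{vu}\big((e^{2R_v}-1)e^{-2R_u}\big)$, we get
$$\mathcal R_{\rm ent}-\mathcal R_{\rm com}<\sum_{v\in V^*}\Big(\min_{u\sim v}G_{uv}-G_{vv'}\Big),$$
where $G_{vv'}$ is read as $0$ at the root. All nonroot terms are nonpositive. Given an edge $e$, keep only the terms on the path from the root to the upper endpoint of $e$, and bound each minimum using the next edge on the way through $e$. The sum telescopes to $G_e$, which proves the claim.

### B. The Gain from Binning

Take the chain $1-2-3$ with $|\rho_{12}|>|\rho_{23}|$. At high rates, Corollary 1 gives
$$C_{\rm key}=G_{23}\big(R_2+G_{12}(R_1,\infty)-C_{\rm key},\ R_3\big).$$
The surplus of the strong edge, approximately $I_{12}-I_{23}$, thus acts as extra quantization rate at terminal 2.

### C. Trees with Several Weakest Edges

If all edges have the same $\gamma_e=\gamma$, then $\mathcal G(X,C_\infty)=\{0\}$. At a common rate $R$, the loss is asymptotic to $\gamma e^{-2R}$.

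The suboptimal example of [1] is the chain $1-2-3-4$ with $0<\rho_{12}=\rho_{34}<\rho_{23}$. At a common rate $R\to\infty$, the rate $R_{\rm VK}$ tends to $2C_\infty-I_{23}$, which may be negative. Here $\mathcal G(X,C_\infty)$ is the segment $g\ge0$, $g_1=g_4=0$, $g_2+g_3=I_{23}-C_\infty$. Hence
$$C_{\rm key}=C_\infty-\frac{\gamma_{12}}2\big(1+e^{-(I_{23}-C_\infty)}\big)e^{-2R}+O(e^{-4R}).$$

## V. The Secret Key Generation Scheme

Fix a pair $(r,C)$ admissible for $h_p$, with $C>0$, and fix a small $\delta\in(0,C/4)$. By (2),
$$r(S)\ge h_p(V)-h_p(V\setminus S)\ge0\qquad(S\subsetneq V).\tag{3}$$
As in [1], we concatenate an inner code with an outer code whose syndrome is published. Here the inner code has constant length. The protocol has three phases.

- *Quantization:* each terminal applies a lattice quantizer, whose rate may exceed $R_v$. It retains only a public bin index, a private bin index and a syndrome.
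- *Information reconciliation:* the public indices and syndromes are broadcast. Each terminal combines them with its private index to recover all the lattice points, including its own.
- *Key generation:* the lattice points are hashed.

### A. Quantization

The next lemma is proved in Appendix A.

**Lemma 1.** *There are $n$ and finite-valued maps $q_v$ of $n$ samples, built from lattice quantizers, such that $|H(q_B)/n-h_p(B)|\le\delta$ for all $B$.*

We use expander codes [16] in the following form. For each $\theta>0$ there is a $\beta>0$ such that, for all large $L$, some binary matrix with $L$ columns, at most $\theta L$ rows and $O(L)$ ones allows every vector of weight at most $\beta L$ to be recovered from its syndrome in $O(L)$ operations.

Write each value of $q_v$ as a binary string of fixed length. Choose $\theta$ so small that the syndrome of a terminal's whole string of values has rate at most $\delta$ per sample. This fixes $\beta$.

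Group the blocks into superblocks of $\ell$ blocks each, discarding leftover samples. For each superblock, terminal $v$ computes a public bin index of rate $r_v+3\delta$ and a private bin index of rate $C-4\delta$. Its output $Q_v$ consists of these indices and the syndrome. The total rate is at most $r_v+C\le R_v$.

### B. Information Reconciliation

Terminal $j$ knows all the public indices and its own private index. For nonempty $S\subsetneq V$, (3) shows that the indices it has from $S$ have total rate at least
$$r(S)+3\delta>H(q_S\mid q_{V\setminus S})/n.$$
For $S=V$, their rate is $h_p(V)+(3m-4)\delta>H(q_V)/n$.

These are the Slepian–Wolf conditions, under which random binning has vanishing error probability [15]. So for some constant $\ell$, one choice of bins lets every terminal decode a superblock with error probability at most $\beta/2$.

Superblocks are independent. Except with probability exponentially small in $N$, at most a fraction $\beta$ of them are decoded wrongly, and the syndromes correct the remaining errors. Every terminal then knows the entire string $Z$ of quantized values.

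### C. Key Generation

One terminal publishes a random binary Toeplitz matrix. The key is the image of that terminal's estimate of $Z$ under this matrix, and has rate $C-(4m+3)\delta$.

Toeplitz matrices form a universal hash family. Suppose the hashed string has min-entropy at least $k$ and the other public messages take at most $M$ values. By the leftover hash lemma [17], the hash is then within total variation $\frac12\sqrt{|\mathcal K|Me^{-k}}$ of a uniform variable independent of those messages and the matrix.

Here $\log M\le N(r(V)+4m\delta)$. Since $Z$ consists of iid blocks, it is exponentially close in total variation to a string with $k=N(r(V)+C-2\delta)$. The key is therefore exponentially close to being uniform and independent of $F$. As $\log|\mathcal K|=O(N)$, continuity of entropy [2, Lemma 1] shows that $\log|\mathcal K|-H(K\mid F)$ also vanishes exponentially.

### D. Computational Complexity

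As in [1], an arithmetic operation has unit cost. Since $n$ and $\ell$ are constants, quantization and reconciliation take $O(N)$ operations. The Toeplitz product takes $O(N\log N)$ operations by the fast Fourier transform. Letting $\delta$ be small proves the first assertion of Theorem 1.

### E. A Lower Bound on the Key Rate

**Lemma 2.** *(i) If $I(\xi_u;\xi_v)\ge C$ on every edge and $\Delta(\xi_V)<\infty$, then $\mathcal G(\xi,C)\neq\emptyset$.*

*(ii) If $g\in\mathcal G(U,C)$ and $h_p(v)\le R_v+g_v$ for all $v$, then $C\le R_{\rm key}$.*

*Proof.* (i) Root the tree and order it so that parents precede children. Put $g=0$ at the root and $g_v=I(\xi_v;\xi_{\{w<v\}})-C\ge0$ elsewhere. In $g(B)$, drop the first term and restrict the other mutual informations to $B$. This gives the required inequality, with equality for $B=V$.

(ii) We have $h_p(B)=\sum_{v\in B}h_p(v)-\Delta(U_B)$. Hence $r_v=h_p(v)-C-g_v$ satisfies (2). ∎

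Taking $h_p(v)=R_v$ gives $R_0\le R_{\rm key}$.

## VI. The Converse

### A. Reduction to Entropies and Proof of Theorem 1

For given quantizers, write $H(B)=H(Q_B)/N$. The following argument is due to Csiszár and Narayan [2].

**Lemma 3.** *For every $C'<C_{\rm key}$, there are $N$, quantizers, and a pair $(r,C)$ admissible for $H$ with $C>C'$.*

*Proof.* Take an $\epsilon$-SK. Let $M_v$ be the private randomness of $v$, let $Z_v=(Q_v,M_v)$, and let $F_1,F_2,\dots$ be the messages. Define
$$N\tilde r_v=\sum_{i\text{ sent by }v}H(F_i\mid F_{<i})+H(Z_v\mid K,F,Z_{<v})-H(M_v).$$
The chain rule gives $N\tilde r(V)=H(Q_V)-H(K\mid F)$.

For $S\subsetneq V$, expand $H(Z_S\mid Z_{V\setminus S})=H(F,K,Z_S\mid Z_{V\setminus S})$ by the chain rule. Messages sent from outside $S$ contribute nothing. By Fano's inequality, $K$ contributes at most $N\phi:=\epsilon\log|\mathcal K|+\log2$. Dropping conditioning in the other terms gives
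$$H(V)-H(V\setminus S)\le\tilde r(S)+\phi.$$
Hence $r_v=\tilde r_v+\phi$ and $C=H(K\mid F)/N-m\phi$ satisfy the first two conditions of (2). The third follows from $H(v)\le R_v$. Finally, $NC\ge(1-m\epsilon)\log|\mathcal K|-\epsilon-m\log2$, so it suffices to take $\epsilon$ small and $N$ large. ∎

For such a pair, $r_v\ge H(V)-H(V\setminus v)\ge0$, so $C\le R_{\min}$. If deleting an edge $e$ splits $V$ into $A_1$ and $A_2$, then
$$\tfrac1NI(Q_{A_1};Q_{A_2})=C+\sigma_1+\sigma_2,\qquad\sigma_i:=H(A_i)-r(A_i)-C\ge0.\tag{4}$$
Data processing now gives $C\le I_e$. Thus $C_{\rm key}\le\min\{C_\infty,R_{\min}\}$.

On the other hand, $e^{-2G_e(a,b)}\le e^{-2I_e}+e^{-2a}+e^{-2b}$, so $R_0\ge\min\{C_\infty,R_{\min}\}-\frac12\log3$. Together with Sections IV-A and V, this proves Theorem 1. ∎

For the sharper converses we need a bound across a single edge that holds at every blocklength. It is proved in Appendix C.

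**Proposition 1.** *Let $\mathbf X,\mathbf Y$ consist of $N$ iid standard Gaussian pairs with correlation $\rho=\rho_e$. Let $\mathsf U-\mathbf X-\mathbf Y-\mathsf V$ be a Markov chain, with $\mathsf U,\mathsf V$ finite-valued. Suppose that*
$$I(\mathsf U;\mathbf X)\le Na,\qquad I(\mathsf V;\mathbf Y)\le Nb,\qquad \min\{a,b\}\ge\log\frac{49}{\rho^2(1-\rho^2)^2}.$$
*Then $I(\mathsf U;\mathsf V)\le NG_e(a,b)$.*

### B. Joint Entropies of Subtrees

Until Section VI-E, assume the hypotheses of Theorem 2. Deleting $e^*=u_1u_2$ leaves two *sides* $A_1,A_2$, which we root at $u_1,u_2$. For a nonroot $c$, let $c'$ be its parent and $T_c$ the set consisting of $c$ and its descendants. Write $\rho_c,\gamma_c,I_c$ for the parameters of the edge $cc'$, and put $\rho_{u_i}=0$.

A nonempty subset $D$ of one side is *closed* if it contains the children of all its members. A closed set other than a side is the disjoint union of the sets $T_c$ over its *tops*, the members $c$ with $c'\notin D$.

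Let $z\in\mathbb R^V$ be nonnegative at the nonroots, and put $j_c=\gamma_c(1-e^{-2z_c})$. Let $J_D$ be the diagonal matrix whose entry at $w$ is the sum of $j_c$ over the tops of $D$ with $c'=w$. Define
$$f_D(z)=\tfrac12\log\det(I+\Phi J_D),$$
with $f_D=0$ when $D$ is a side. The function $f_D$ is nonnegative and nondecreasing, and depends only on the coordinates at the tops. Also $f_{T_c}\le I_c$.

The next lemma adapts the bounds of [10], [11], and is proved in Appendix B.

**Lemma 4.** *(i) For any quantizers, put $z_{u_i}=I(\mathbf X_{u_i};Q_{A_i})/N$ and $z_c=I(\mathbf X_c;Q_{T_c}\mid\mathbf X_{c'})/N$. Then $H(D)\le z(D)+f_D(z)$ for every closed $D$, with equality for the sides.*

*(ii) Suppose $z$ is such that*
$$p_w:=\frac{e^{2z_w}-1}{1-\rho_w^2}-\sum_{c:\,c'=w}j_c>0\quad\text{for all }w.\tag{5}$$
*Then $h_p(D)=z(D)+f_D(z)$ for every closed $D$, and $I(U_{A_1};U_{A_2})=G_{e^*}(z_{u_1},z_{u_2})$.*

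### C. Moving Rate Towards the Weakest Edge

Call a vector $z$, nonnegative at the nonroots, *$C$-feasible* if
$$R(D)-(|D|-1)C\le z(D)+f_D(z)\quad\text{for all closed }D,\tag{6}$$
with equality for the two sides. A closed set is *tight* if equality holds for it.

**Lemma 5.** *Let $0\le C\le C_\infty$ and let $z$ be $C$-feasible. There is a $C$-feasible $z^*$ such that $z^*_{u_i}\ge z_{u_i}$ for $i=1,2$, every coordinate of $z^*$ is at least $z_0$, and every nonroot is a top of a tight set.*

*Proof.* For nonroots $c$, use the coordinates $a_c=R(T_c)-|T_c|C-z(T_c)$. Together with the equalities on the sides, they determine $z$:
$$z_w=R_w-C-a_w+\sum_{c:\,c'=w}a_c\quad(w\text{ a nonroot}),\qquad z_{u_i}=R_{u_i}+\sum_{c:\,c'=u_i}a_c.\tag{7}$$
For $D$ other than a side, (6) becomes
$$\sum_{c\text{ a top of }D}a_c\le f_D(z)-C.\tag{8}$$
In particular, $a_c\le I_c-C$. The feasible vectors $a$ that dominate the given one therefore form a compact set. Choose one that maximizes $\sum_ca_c$, and let $z^*$ correspond to it. By (7), the root coordinates have not decreased.

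We show, by induction from the leaves, that each nonroot $c$ is a top of a tight set and satisfies $a_c\ge-\bar I$. If this holds for the children of $c$, then (7) gives
$$z_c^*\ge R_c-m\bar I\ge z_0>0.$$

Suppose that $c$ is not a top of any tight set, and increase $a_c$ slightly. This lowers $z_c^*$, raises $z^*_{c'}$, and changes no other coordinate. The constraints (8) in which $c$ is a top were strict, so they still hold. In the others, the left side is unchanged and the right side does not decrease. This contradicts maximality.

So $c$ is a top of a tight set. Equality in (8) gives $a_c\ge-C-\sum_{d\ne c}I_d\ge-\bar I$, where $d$ ranges over nonroots and we used $C\le I_{e^*}$. This completes the induction. Finally, (7) gives $z^*_{u_i}\ge z_0$. ∎

### D. Proof of Theorem 2

Let $C^*$ be the largest $C\ge0$ for which some $C$-feasible $z\ge0$ satisfies
$$C\le G_{e^*}(z_{u_1},z_{u_2}).\tag{9}$$
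The set of such pairs $(C,z)$ is compact and contains $(0,R)$. Hence $C^*$ exists, and $C^*\le C_\infty$. We prove that $C_{\rm key}\le C^*\le R_{\rm key}$.

*Step 1: $C_{\rm key}\le C^*$.* Let $(r,C)$ be admissible for the entropy function $H$ of some quantizers, with $C\ge0$. We know that $C\le C_\infty$. Take $z$ from Lemma 4(i) and $\sigma_i$ from (4). Form $\hat z$ by adding $R_w-C-r_w\ge0$ to each $z_w$, and then subtracting $\sigma_i$ at $u_i$.

Since $z(A_i)=H(A_i)$, we have $\hat z(A_i)=R(A_i)-(|A_i|-1)C$. For any other closed $D$, monotonicity of $f_D$, Lemma 4(i) and (2) give
$$\hat z(D)+f_D(\hat z)\ge H(D)+R(D)-|D|C-r(D)\ge R(D)-(|D|-1)C.$$
Thus $\hat z$ is $C$-feasible. Apply Lemma 5 to obtain $z^*$. Then $I(\mathbf X_{u_i};Q_{A_i})\le N(z^*_{u_i}+\sigma_i)$ and $z^*_{u_i}\ge z_0$.

The chain $Q_{A_1}-\mathbf X_{u_1}-\mathbf X_{u_2}-Q_{A_2}$ is Markov. By (4) and Proposition 1,
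$$C+\sigma_1+\sigma_2\le G_{e^*}(z^*_{u_1}+\sigma_1,z^*_{u_2}+\sigma_2)\le G_{e^*}(z^*_{u_1},z^*_{u_2})+\sigma_1+\sigma_2 .$$
Hence $C\le C^*$, and Lemma 3 gives $C_{\rm key}\le C^*$.

*Step 2: choice of the test channel.* Now let $C=C^*$. By Lemma 5, we may choose an optimal $z$ with the properties stated there for $z^*$.

Equality holds in (9). Otherwise we could raise $C$ by a small $\tau>0$ and lower $z_{u_i}$ by $(|A_i|-1)\tau$, preserving (6) and (9).

Define $p$ by (5). Then $p_w\ge e^{2z_0}-1-\sum_e\gamma_e>0$. The choice of $z_0$ also gives $|\rho_e|\,p_w/(1+p_w)\ge|\rho|$ for all $w$ and all $e\ne e^*$. Consequently,
$$I(U_c;U_{c'})\ge C_\infty\ge C\quad\text{for every nonroot }c.\tag{10}$$

Put $r_v=R_v-C$ and $\varphi(B)=h_p(B)-r(B)-C$. By Lemma 4(ii), $\varphi\ge0$ on closed sets and $\varphi=0$ on tight sets. The function $\varphi$ is submodular, and for disjoint nonempty $B,D$,
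$$\varphi(B\cup D)=\varphi(B)+\varphi(D)+C-I(U_B;U_D).\tag{11}$$
It remains to show that $\varphi\ge0$ on all nonempty sets and that $\varphi(V)=0$.

*Step 3: subsets of one side.* Let $B\subseteq A_i$ be nonempty. Call a nonroot $c$ a *gap* of $B$ if $c'\in B$ and $c\notin B$. We use induction on the number of gaps. A set without gaps is closed.

Otherwise, pick a gap $c$ and a tight set $D$ having $c$ as a top. Since $D$ is closed, every gap of $B\cup D$ or of $B\cap D$ is a gap of $B$. Since $c\in D$ and $c'\notin D$, the vertex $c$ is a gap of neither. Both sets therefore have fewer gaps than $B$.

If $B\cap D\ne\emptyset$, then
$$\varphi(B)=\varphi(B)+\varphi(D)\ge\varphi(B\cup D)+\varphi(B\cap D)\ge0 .$$
If $B\cap D=\emptyset$, then $I(U_B;U_D)\ge I(U_{c'};U_c)\ge C$ by (10). So (11) gives $\varphi(B)\ge\varphi(B\cup D)\ge0$.

*Step 4: sets meeting both sides.* Let $B_i=B\cap A_i$ be nonempty for $i=1,2$. By Lemma 4(ii) and equality in (9),
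$$I(U_{B_1};U_{B_2})\le I(U_{A_1};U_{A_2})=C.$$
So (11) gives $\varphi(B)\ge0$, with equality for $B=V$.

Thus $(r,C^*)$ is admissible for $h_p$, and $C^*\le R_{\rm key}$. With Theorem 1, this proves Theorem 2. ∎

*Proof of Corollary 1.* On a path, the only closed set with top $c$ is $T_c$. For the vector $z$ of Step 2, (8) therefore gives $a_c=f_{T_c}-C$ at every nonroot.

Put $i_{u_k}=z_{u_k}$ at the roots and $i_c=z_c+f_{T_c}=I(X_c;U_{T_c})$ elsewhere. Then $f_{T_c}=I(X_{c'};U_{T_c})=G_{cc'}(i_c,\infty)$, and (7) becomes the stated recursion. Equality in (9) is the stated equation. Its right side is nonincreasing in $C$, so the solution is unique. ∎

### E. Proof of Theorem 3

Let $\tau=e^{-2R_{\min}}$. By (1), for $a,b\ge R_{\min}-1$,
$$G_e(a,b)=I_e-\tfrac{\gamma_e}2(e^{-2a}+e^{-2b})(1+O(\tau)).\tag{12}$$
We also use Hoffman's bound [18]: for a fixed matrix $M$, the Hausdorff distance between nonempty polyhedra $\{Mg\ge b\}$ and $\{Mg\ge b'\}$ is $O(\|b-b'\|)$. All the polytopes $\mathcal G(\xi,C)$ have the same constraint matrix, and $\mathcal G(X,C_\infty)$ is nonempty by Lemma 2.

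*Lower bound.* Let $g$ attain $\Lambda(R)$. Choose $p$ so that $h_p(v)=R_v+g_v-L\tau$, where $L$ is a constant and $\tau$ is so small that $L\tau\le1$. Put $C=\min_{uv\in E}I(U_u;U_v)$.

Since $1/p_v=O(\tau)$, we have $\Delta(U_B)=\Delta(X_B)+O(\tau)$ and $C=C_\infty-O(\tau)$, with constants independent of $L$. The polytope $\mathcal G(U,C)$ is nonempty by Lemma 2(i). It therefore contains a point $g'$ with $\|g'-g\|_\infty\le L_0\tau$, where $L_0$ is independent of $L$.

Take $L=L_0$. Then $h_p(v)\le R_v+g_v'$, so $R_{\rm key}\ge C$ by Lemma 2(ii). For small $\tau$, the minimum defining $C$ is attained at a weakest edge. Now (12) gives $C=C_\infty-\Lambda(R)(1+O(\tau))$.

*Upper bound.* Let $(r,C)$ be admissible for the entropy function $H$ of some quantizers. By Lemma 3 and the lower bound, it suffices to consider $C=C_\infty-O(\tau)$. Order the vertices and put
$$y_v=\tfrac1NI(\mathbf X_v;Q_V,\mathbf X_{<v}),\qquad g_v=y_v-C-r_v .$$
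The chain rule gives $y(B)\ge H(B)+\Delta(X_B)$, with equality for $B=V$. By (2), $g\in\mathcal G(X,C)$ and
$$\tfrac1NI(\mathbf X_v;Q_V)\le y_v\le R_v+g_v.$$
For large $R_{\min}$, (4) and Proposition 1 yield $C\le G_{uv}(R_u+g_u,R_v+g_v)$ on every edge. The vector $g$ lies within $O(\tau)$ of $\mathcal G(X,C_\infty)$. Hence (12) gives $C\le C_\infty-\Lambda(R)(1-O(\tau))$. ∎

## Appendix: Technical Proofs

### A. Proof of Lemma 1

We use dithered lattice quantization [14]. There are $n$-dimensional lattices whose normalized second moments $G_n$ tend to $1/(2\pi e)$. For terminal $v$, scale such a lattice to have second moment $1/p_v$ per dimension. Let the dithers $\mathbf d_v$ be independent and uniform on the Voronoi cells, and let $q_v$ be the lattice point nearest to $\mathbf X_v+\mathbf d_v$.

Then $\mathbf Y_v=q_v-\mathbf d_v$ equals $\mathbf X_v$ plus independent noise, uniform on the cell. Since $\mathbf Y_v$ determines $\mathbf d_v$, we have $H(q_B\mid\mathbf d)=I(\mathbf X_B;\mathbf Y_B)$.

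Averaged over the samples, the second moments of $(\mathbf X_B,\mathbf Y_B)$ equal those of $(X_B,U_B)$. Apply the Gaussian maximum entropy bound first to the error of the linear estimator of $\mathbf X_B$, and then to $\mathbf Y_B$. This gives
$$h_p(B)\le\tfrac1nH(q_B\mid\mathbf d)\le h_p(B)+\tfrac m2\log(2\pi eG_n).$$
Choose $n$ so that the last term is below $\delta/3$.

By the law of large numbers, there is a finite list of dither values over which the average of each normalized entropy is within $\delta/3$ of its mean. Use these values on consecutive blocks, and regard the result as one longer block. All entropies are finite. Merging all values outside a large enough finite set into one symbol therefore changes each normalized entropy by less than $\delta/3$. ∎

### B. Proof of Lemma 4

(i) Given $\mathbf X_w$, the value $Q_w$ is fixed and the subtrees of the children of $w$ are independent. Induction gives $H(Q_{T_c}\mid\mathbf X_{c'})=Nz(T_c)$ and $H(A_i)=z(A_i)$. For any other closed $D$, with $S=V\setminus D$, it follows that
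$$H(Q_D)=Nz(D)+I(Q_D;\mathbf X_S).$$

For a top $c$, the score of the likelihood of $Q_{T_c}$ with respect to $\mathbf X_{c'}$ is
$$\mathbf s_c=\frac{\rho_c}{1-\rho_c^2}\big(\mathbb E[\mathbf X_c\mid Q_{T_c},\mathbf X_{c'}]-\rho_c\mathbf X_{c'}\big).$$
By the maximum entropy bound, the mean squared error per sample of $\mathbf X_c$ given $(Q_{T_c},\mathbf X_{c'})$ is at least $(1-\rho_c^2)e^{-2z_c}$. Hence $\mathbb E|\mathbf s_c|^2\le Nj_c$.

Given $\mathbf X_S$, these scores are independent and centred. Let $\mathcal J$ be the Fisher information matrix of $\mathbf X_S$ given $Q_D$, averaged over $Q_D$. It has one diagonal block for each sample, and the mean of these blocks is at most $\Phi_S^{-1}+J_D$, with $J_D$ restricted to $S$.

The matrix form of Stam's inequality [19] says that a smooth density with Fisher matrix $\mathcal J$ has entropy at least $-\frac12\log\det(\mathcal J/2\pi e)$. Apply it conditionally on $Q_D$. Concavity of $\log\det$ and Fischer's determinant inequality then give
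$$h(\mathbf X_S\mid Q_D)\ge-\tfrac N2\log\det\big((\Phi_S^{-1}+J_D)/2\pi e\big).$$
This is the bound $I(Q_D;\mathbf X_S)\le Nf_D(z)$.

(ii) By induction from the leaves, the outputs at $w$ and its descendants are equivalent, as an observation of $X_w$, to one Gaussian observation of precision
$$p_w+\sum_{c:\,c'=w}j_c=\frac{e^{2z_w}-1}{1-\rho_w^2}.$$
For a nonroot $w$, they then have precision $j_w$ as an observation of $X_{w'}$.

Thus $I(X_c;U_{T_c}\mid X_{c'})=z_c$ and $I(X_{u_i};U_{A_i})=z_{u_i}$. For closed $D$ other than a side, $I(U_D;X_{V\setminus D})=f_D(z)$. The chain rule gives the formula for $h_p(D)$. Reducing each side to its sufficient statistic for its root gives the last assertion. ∎

### C. Proof of Proposition 1

The notation of this subsection is local. For random vectors, put $\langle\mathbf u,\mathbf v\rangle=\mathbb E[\mathbf u\cdot\mathbf v]/N$, with norm $\|\cdot\|$. Let $\gamma=\rho^2/(1-\rho^2)$.

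After dividing $\mathbf Y$ by $\rho$, we have $\mathbf Y=\mathbf X+\mathbf Z$, where the noise has variance $1/\gamma$. Splitting $\mathbf Z$ into two iid halves gives a midpoint $\mathbf W$ such that $\mathsf U-\mathbf X-\mathbf W-\mathbf Y-\mathsf V$ is a Markov chain. Set
$$p=e^{2a}-1,\qquad k=\rho^2(e^{2b}-1),\qquad\kappa=\frac\gamma{\gamma+k},\qquad q=\kappa k .$$
Then $1/q=1/\gamma+1/k$. The hypothesis on $a$ and $b$ implies
$$\sqrt p\ge48(1+\gamma)^3/\gamma,\qquad p\ge3(1+\gamma),\qquad k\ge2\gamma,\qquad\tfrac23\gamma\le q\le\gamma.\tag{13}$$

For $s\ge1$, let $O_s$ be $\sqrt{s-1}\,\mathbf X$ plus independent standard Gaussian noise. Given $O_s$, the vector $\mathbf X$ has variance $1/s$ per sample. The vector $\mathbf Y$ has variance $1/t$, where $t=t(s)=s\gamma/(s+\gamma)\in[\rho^2,\gamma)$.

Let $\mu(s)$ and $\mu_2(s)$ be the minimum mean squared errors (MMSE) per sample of $\mathbf X$ given $(\mathsf U,O_s)$ and $(\mathsf U,\mathsf V,O_s)$, respectively. For any $t\ge\rho^2$, let $\nu(t)$ be the MMSE of $\mathbf Y$ given $\mathsf V$ and a Gaussian observation that alone leaves variance $1/t$. Define the continuous functions
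$$\eta(s)=(s+p)^2\mu(s)-(s+p),\qquad\zeta(t)=(t+k)^2\nu(t)-(t+k).$$

The I-MMSE identity [12] gives $\frac2NI(\mathsf U;O_s)=\int_1^s(1/x-\mu(x))\,dx$, and likewise for the other observations. Letting $s\to\infty$, the two rate constraints become
$$\int_1^\infty\frac{\eta(s)}{(s+p)^2}\,ds\ge0,\qquad\int_{\rho^2}^\infty\frac{\zeta(t)}{(t+k)^2}\,dt\ge0.\tag{14}$$
Both integrals converge absolutely.

Apply the same identity to $I(\mathsf U;\mathsf V)=I(\mathsf V;\mathbf X)-I(\mathsf V;\mathbf X\mid\mathsf U)$. Subtract the corresponding formula for Gaussian test channels of precisions $p$ and $k$, whose mutual information is $G_e(a,b)$. Since
$$\frac{dt}{(t+k)^2}=\frac{\kappa^2\,ds}{(s+q)^2},\tag{15}$$
we obtain, with $w=s+p+q$,
$$\tfrac2NI(\mathsf U;\mathsf V)-2G_e(a,b)=\int_1^\infty\Big[\mu_2(s)-\frac1w-\frac{\eta(s)}{(s+p)^2}-\frac{\kappa^2\zeta(t)}{(s+q)^2}\Big]ds.\tag{16}$$

Introduce the errors
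$$\mathbf e_0=\mathbf X-\mathbb E[\mathbf X|O_s],\quad\mathbf e=\mathbf X-\mathbb E[\mathbf X|\mathsf U,O_s],\quad\mathbf f_0=\mathbf e_0+\mathbf Z,\quad\mathbf f=\mathbf Y-\mathbb E[\mathbf Y|\mathsf V,O_s],$$
and put $\boldsymbol\alpha=(s+p)\mathbf e-s\mathbf e_0$ and $\boldsymbol\beta=(t+k)\mathbf f-t\mathbf f_0$. The first claim is a quantitative form of the single-crossing property of the MMSE [13].

**Claim 1.** *The functions $\eta$ and $\zeta$ are nonincreasing, and*
$$\langle\boldsymbol\alpha,\boldsymbol\beta\rangle^2\le\big(\eta(s)-\eta(s+2\gamma)\big)\big(\zeta(t)-\zeta(2\gamma)\big).$$

*Proof.* Let $O'$ be a Gaussian observation that includes $O_s$, satisfies $\mathsf U-\mathbf X-O'$, and leaves an error $\mathbf e_0'$ of variance $1/s'$. The Gaussian vector $\mathbf n=s'\mathbf e_0'-s\mathbf e_0$ is uncorrelated with $(\mathbf X,O_s)$, and hence independent of $(\mathbf X,O_s,\mathsf U)$. Also $\|\mathbf n\|^2=s'-s$.

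So $\mathbf v=(s+p)\mathbf e+\mathbf n=\boldsymbol\alpha+s'\mathbf e_0'$ has $\|\mathbf v\|^2=\eta(s)+s'+p$. Since $\mathbf v-(s'+p)\mathbf X$ is a function of $(\mathsf U,O')$,
$$\|\mathbf v-\mathbb E[\mathbf v|\mathsf U,O']\|^2=(s'+p)^2\mu(s')=\eta(s')+s'+p .$$
Therefore
$$\|\mathbb E[\boldsymbol\alpha|O']\|^2=\|\mathbb E[\mathbf v|O']\|^2\le\|\mathbb E[\mathbf v|\mathsf U,O']\|^2=\eta(s)-\eta(s').$$
The same argument applies to $\mathbf Y$ and $\zeta$, and monotonicity follows.

Now take $O'=(O_s,\mathbf W)$. It leaves variance $1/(s+2\gamma)$ for $\mathbf X$ and $1/(2\gamma)$ for $\mathbf Y$. Given $O'$, the vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$ are independent. Hence $\langle\boldsymbol\alpha,\boldsymbol\beta\rangle=\langle\mathbb E[\boldsymbol\alpha|O'],\mathbb E[\boldsymbol\beta|O']\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**Claim 2.** $\;w^2\mu_2(s)\le w+\eta(s)+\kappa^2\zeta(t)+2\kappa\langle\boldsymbol\alpha,\boldsymbol\beta\rangle$.

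*Proof.* The vector $\mathbf d=(s+p)\mathbf e-q\mathbf Z+\kappa\boldsymbol\beta$ differs from $w\mathbf X$ by a function of $(\mathsf U,\mathsf V,O_s)$. So $w^2\mu_2\le\|\mathbf d\|^2$.

Given $(\mathbf Y,\mathsf V,O_s)$, the means of $\mathbf e_0$ and $\mathbf Z$ are $(t/s)\mathbf f_0$ and $(t/\gamma)\mathbf f_0$. As $1-q/\gamma=\kappa$, this gives $\langle s\mathbf e_0-q\mathbf Z,\boldsymbol\beta\rangle=\kappa t\langle\mathbf f_0,\boldsymbol\beta\rangle$. Using also $\langle\mathbf e,\mathbf Z\rangle=0$, we get
$$\|\mathbf d\|^2=(s+p)^2\mu+q^2/\gamma+2\kappa\langle\boldsymbol\alpha,\boldsymbol\beta\rangle+\kappa^2\big(\|\boldsymbol\beta+t\mathbf f_0\|^2-t\big).$$
The last bracket equals $\zeta(t)+k$, and $q^2/\gamma+\kappa^2k=q$. ∎

Put $c=q/(4+8\gamma)$ and $\omega(s)=cs/(1+p+q)$. By Claim 1 and the arithmetic–geometric mean inequality,
$$2\kappa\langle\boldsymbol\alpha,\boldsymbol\beta\rangle\le\omega\,\big(\eta(s)-\eta(s+2\gamma)\big)+\frac{\kappa^2}\omega\big(\zeta(t)-\zeta(2\gamma)\big).$$
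By Claim 2, the right side of (16) is then at most $-L_1(\eta)-\kappa^2L_2(\zeta)$, where
$$L_1(\eta)=\int_1^\infty\Big[\eta(s)\Big(\frac1{(s+p)^2}-\frac1{w^2}\Big)-\omega\,\frac{\eta(s)-\eta(s+2\gamma)}{w^2}\Big]ds,$$
$$L_2(\zeta)=\int_1^\infty\Big[\zeta(t)\Big(\frac1{(s+q)^2}-\frac1{w^2}\Big)-\frac{\zeta(t)-\zeta(2\gamma)}{\omega w^2}\Big]ds .$$
It remains to show that both quantities are nonnegative.

*Reduction to step functions.* By monotonicity and (14), $\eta$ is a nonnegative constant plus a mixture, with respect to the measure $-d\eta(x)$, of the functions
$$\eta_x(s)=\mathbf 1\{s<x\}-\frac{x-1}{x+p},\qquad x>1.$$
Each $\eta_x$ has zero integral against $(s+p)^{-2}$. Likewise, $\zeta$ is a nonnegative constant plus a mixture of the functions
$$\zeta_y(t)=\mathbf 1\{t<y\}-\pi_y,\qquad\pi_y=\frac{y-\rho^2}{y+k},\qquad y>\rho^2 .$$
The functionals $L_1,L_2$ are linear and nonnegative on nonnegative constants. They commute with these mixtures: for their first terms by absolute convergence in (14), and for their second terms by Tonelli's theorem. It thus suffices to treat $\eta_x$ and $\zeta_y$.

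*The functional $L_1$.* The first term of $L_1(\eta_x)$ integrates to
$$\frac{q(x-1)}{(1+p+q)(x+p)(x+p+q)} .$$
The second term is supported on $\max\{1,x-2\gamma\}\le s<x$, where $w\ge(x+p+q)/2$ by (13). Since $x\min\{2\gamma,x-1\}\le(1+2\gamma)(x-1)$, the amount subtracted is at most
$$\frac{4c(1+2\gamma)(x-1)}{(1+p+q)(x+p+q)^2}=\frac{q(x-1)}{(1+p+q)(x+p+q)^2}.$$
Hence $L_1(\eta_x)\ge0$.

*The functional $L_2$.* If $y>2\gamma$, then $\zeta_y$ is a positive constant on $[\rho^2,2\gamma]$, so $L_2(\zeta_y)\ge0$. Let $y\le2\gamma$. Define $x\in(1,\infty]$ by the condition that $t(s)<y$ exactly when $s<x$, and put
$$F(x)=\int_1^x\frac{ds}{(s+q)^2}=\frac{x-1}{(1+q)(x+q)} .$$
Then
$$L_2(\zeta_y)\ge F(x)-\pi_yF(\infty)-\int_1^x\frac{ds}{w^2}-\int_1^x\frac{ds}{\omega w^2}.$$
We bound the three subtracted terms using (13).

1. If $y\ge\gamma$, then $x=\infty$ and $\pi_y\le\frac12$. If $y<\gamma$, then (15) gives $\pi_y=(\rho^2+k)\kappa^2F(x)$, whence $\pi_yF(\infty)=\rho^2\kappa F(x)$. In both cases the first term is at most $F(x)/2$.

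2. The second term is at most $F(x)(1+q)/(1+p+q)\le F(x)/4$.

3. We have $\omega w^2\ge cs(s+p)\ge2c\sqrt p\,s^{3/2}$ and $c\ge\gamma/(12(1+\gamma))$. So the third term is at most
$$\frac{1-1/x}{c\sqrt p}\le\frac{(1+q)^2}{c\sqrt p}F(x)\le\frac{F(x)}4 .$$

Thus $L_2(\zeta_y)\ge0$, and (16) is nonpositive. ∎
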